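# The Minimax Maximum Drawdown in Online Portfolio Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online portfolio strategies are routinely ranked by maximum drawdown. Adaptive regret bounds show that, on the logarithmic scale, this drawdown need not exceed that of the best constant rebalanced portfolio by more than $O(N\log T)$, for $N$ assets and $T$ periods. We determine the minimax excess up to universal constants, for long-only, fully invested, frictionless trading with arbitrary nonnegative price relatives. If some constant rebalanced portfolio has drawdown at most $D$ and $T\ge N$, the smallest excess over $D$ that can be guaranteed has order**

$$N\log\big(1+\min\{N,\lambda\}\big)+\min\{D,1\}\,N\lambda,\qquad \lambda=\log(eT/N).$$

**One strategy attains this order for every $D$. It knows only $N$ and $T$, but it is not computationally efficient. The usual cost of universality is thus paid only in proportion to the benchmark's own drawdown. If the benchmark never loses, the cost is doubly logarithmic in $T/N$ until it saturates at $\Theta(N\log N)$. We also show that when $D\le1$, no price moves by more than a factor $e^{D}$ per period, and $T$ exceeds a constant multiple of $N^4$, the optimal ratio of drawdown to $D$ is $\Theta(N\log T)$.**

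***Index Terms*—Maximum drawdown, universal portfolio, strongly adaptive regret, minimax analysis, cutting-plane method.**

## I. Introduction

The worst-case theory of online portfolio selection is largely a theory of final wealth. Cover's universal portfolio trails the best constant rebalanced portfolio (CRP) by $O(N\log T)$ in log wealth [1], and Ordentlich and Cover found the exact minimax regret [2]. Later bounds adapt to the variance of the market [3], to small losses and gradual variation [4], and to forecasts [5]. Adaptive algorithms control the regret on every time interval [6], [7], [8].

Investors also care about how far their wealth falls from its peak. Shi and Palomar [9] combine strong adaptivity with a variance-dependent regret bound, and report that the resulting strategy has the lowest maximum drawdown in most of their experiments. There is a natural link between the two. Maximum drawdown is the largest loss on any interval, so an interval regret of $O(N\log T)$ bounds the excess drawdown over every CRP by the same amount.

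That bound ignores how safe the benchmark is. It is essentially the same whether the best CRP loses half its value, one percent, or nothing. This paper asks what an online investor can actually guarantee when some CRP, unknown in advance, has a small drawdown.

Drawdown has been optimized under stochastic models [10] and on given samples [11]. In the adversarial setting, Even-Dar *et al.* [12] ruled out no-regret learning for the Sharpe ratio and the mean-variance criterion. Mohr and Dochow [13] proposed strategies that track the expert with the lowest drawdown, with worst-case bounds equal to Cover's. We know of no earlier bound on the excess drawdown that improves on the order $N\log T$ when the benchmark is safe, and of no lower bound for that regime.

Our strategies build on the center-of-gravity method [14], [15]. Horizon-free bounds for cutting-plane games are known in normed spaces [16], [17], and Lemma 4 extends a volume argument of Gollapudi *et al.* [16]. Those results do not apply directly, because the logarithmic loss is sensitive to relative errors in arbitrarily small weights. Indexing strategies by the occasions on which they need correction follows Ben-David *et al.* [18].

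The contributions are as follows.

- We determine the minimax excess drawdown up to universal constants for all $N\ge2$, $T\ge1$ and $D\ge0$. One strategy attains it without knowing $D$ (Theorem 1).
- If some CRP never loses, wealth can be kept above a fraction $N^{-O(N)}$ of its running peak forever, and this order is optimal. For any fixed $D>0$, no positive fraction can be guaranteed over all horizons.
- We find the optimal competitive ratio for bounded price moves and long horizons (Theorem 2).
- We show that observing only the returns of an undisclosed CRP makes the regret against it, on every interval, bounded independently of the horizon (Corollary 1).

Section II gives the model and basic tools. Section III states the main theorem and constructs the strategy. Section IV gives the lower bounds. Section V relates the results to adaptive regret, and Section VI concludes. The longer proofs are in the Appendix.

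## II. Preliminaries

### A. Maximum Drawdown

Let $\mathcal W$ be the probability simplex in $\mathbb R^N$, with $N\ge2$. In round $t$, a strategy chooses $\mathbf b_t\in\mathcal W$ from past data. It then observes a nonzero vector $\mathbf x_t\ge\mathbf 0$ of price relatives and incurs the loss $f_t(\mathbf b_t)$, where

$$f_t(\mathbf b)=-\log(\mathbf b^\top\mathbf x_t).$$

A *market* is a finite sequence of such vectors. The maximum drawdown is

$$\mathrm{MDD}=\max_I\sum_{t\in I}f_t(\mathbf b_t),$$

where $I$ ranges over all intervals, including the empty one. Thus $e^{-\mathrm{MDD}}$ is the smallest ratio of wealth to its running peak.

Write $\mathrm{MDD}(\mathbf b)$ for the drawdown of the CRP $\mathbf b$, and let $D^\star=\min_{\mathbf b\in\mathcal W}\mathrm{MDD}(\mathbf b)$. The minimax drawdown is

$$V(N,T,D)=\inf_{\text{strategies}}\ \sup_{\mathbf x_1,\dots,\mathbf x_T:\ D^\star\le D}\mathrm{MDD}.$$

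Strategies are deterministic. Since MDD is convex in $(\mathbf b_1,\dots,\mathbf b_T)$, randomization cannot lower its expectation on any fixed market. Shorter markets can be padded with $\mathbf x_t=\mathbf 1$. Logarithms are natural, vector inequalities are coordinatewise, and all implied constants are universal.

### B. Splitting and Restarting

Suppose the initial capital is divided among strategies in proportions $w_j$ and never transferred. The result is again a strategy, and its cumulative loss exceeds that of strategy $j$ by at most $\log(1/w_j)$. We call this *splitting*.

The next lemma uses the restart rule of the CUSUM procedure [19]. It says that the right lookback window for drawdown begins at the investor's last peak.

**Lemma 1:** Restart a strategy $\mathcal A$ whenever wealth is at its running maximum. The resulting MDD is at most the largest cumulative loss of $\mathcal A$ when started afresh on a contiguous part of the market.

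*Proof:* Fix $t$, and let $s\le t$ be the last time at which wealth was at its running maximum. The largest loss on an interval ending at $t$ is the loss on $(s,t]$. One fresh copy of $\mathcal A$ plays that whole interval. ∎

Passing to a contiguous part of the market cannot increase $D^\star$. It therefore suffices to bound cumulative losses.

Ordentlich and Cover [2] proved that the minimax regret against CRPs over $T$ rounds is

$$R_T=\log\sum_{k_1+\dots+k_N=T}\binom{T}{k_1,\dots,k_N}\prod_{i}\Big(\frac{k_i}{T}\Big)^{k_i}.$$

Their lower bound uses only markets of standard basis vectors $\mathbf e_i$. Each summand is at most one, so

$$R_T\le\log\binom{T+N}{N}\le 2\min\{N,T\}\log\frac{e\max\{N,T\}}{\min\{N,T\}}.\tag{1}$$

**Proposition 1:** $V(N,T,D)\le D+R_T$, with equality if $D\ge T\log N$.

*Proof:* Apply Lemma 1 to the strategy of [2]. For the converse, take a market of basis vectors on which the regret is at least $R_T$. All losses there are nonnegative, so drawdown equals cumulative loss and $D^\star\le T\log N$. Multiply the last vector by $e^{D^\star-D}$. ∎

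### C. Centroids

Let $Q$ be a nonempty compact convex set with centroid $\mathbf c$, and measure volume in its affine hull. We use two classical facts.

- **(G)** A closed convex subset of $Q$ that misses $\mathbf c$ has volume at most $(1-1/e)\operatorname{vol}Q$ [15].
- **(M)** If $Q$ has dimension $n\ge1$, then $\mathbf c+(\mathbf c-\mathbf b)/n\in Q$ for every $\mathbf b\in Q$ [20].

For $Q\subseteq\mathcal W$, fact (M) gives

$$\mathbf c+(\mathbf c-\mathbf b)/N\in Q\quad\text{and}\quad\mathbf b\le N\mathbf c\qquad\text{for all }\mathbf b\in Q.\tag{2}$$

## III. Proposed Method

### A. Main Result

For $T\ge N$, put $\lambda=\log(eT/N)$. Define

$$\mathcal E(N,T,D)=\begin{cases}N\log(1+\min\{N,\lambda\})+\min\{D,1\}N\lambda,&T\ge N,\\[2pt] T\log(eN/T),&T<N.\end{cases}$$

**Theorem 1:** There are universal constants $C_1,C_2>0$ such that, for all $N\ge2$, $T\ge1$ and $D\ge0$,

$$D+C_1\,\mathcal E(N,T,D)\le V(N,T,D)\le D+C_2\,\mathcal E(N,T,D).$$

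Moreover, a strategy depending only on $N$ and $T$ has $\mathrm{MDD}\le D^\star+C_2\,\mathcal E(N,T,D^\star)$ on every market of length at most $T$.

For $T\ge N$, the two terms of $\mathcal E$ have different sources. The second is the cost of discarding candidate portfolios, each of which must be watched until it has lost about $D$. The first is the cost of sudden moves, which may disqualify a candidate only after it has lost much more.

For $T<N$, the upper bound follows from (1) and the strategy of Proposition 1. In the rest of this section, $T\ge N$ and $h=\lceil T/N\rceil$.

### B. The Lazy Centroid Rule

Given $D>0$, define the nested compact convex sets

$$K_t=\Big\{\mathbf b\in\mathcal W:\ \sum_{s\in I}f_s(\mathbf b)\le2D\ \text{ for all intervals }I\subseteq[1,t]\text{ with }|I|\le h\Big\}.$$

A *cell* is a compact convex subset of $\mathcal W$.

> **Algorithm 1** Lazy centroid rule on a cell $\mathcal C$
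>
> Repeat the following *phase*, starting after the current round $s$.
> 1. Let $\mathbf c$ be the centroid of the *body* $K_s\cap\mathcal C$.
> 2. Hold $\mathbf c$ through the first round $t$ at which $\mathbf c\notin K_t$. Call this round *terminal*.

If an instruction here or in Algorithm 2 is undefined, the strategy holds $\mathbf 1/N$ from then on.

**Lemma 2:** (a) If at most $T$ rounds are played in $m$ phases, possibly on different cells, the nonterminal rounds have total loss at most $2D(m+N)$.

(b) If $m$ consecutive phases use one cell, and the last body has at least a fraction $\omega>0$ of the volume of the first, then $m\le1+3\log(1/\omega)$.

*Proof:* The nonterminal rounds of a phase of length $\ell$ split into at most $1+\ell/h$ intervals of length at most $h$. Each costs at most $2D$. Summing and using $T/h\le N$ gives (a). Each new body misses the previous centroid, so (G) gives (b). ∎

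For the next two subsections, fix $D\in[1/\lambda,1]$ and a market of length at most $T$. Suppose that $\mathrm{MDD}(\mathbf b^\star)\le D$. Set

$$\theta=\frac{D}{4h},\qquad \mathbf b^\circ=(1-\theta)\mathbf b^\star+\frac{\theta}{N}\mathbf 1.$$

Then $\log(1/\theta)\le3\lambda$. Also $-2h\log(1-\theta)\le D$, so

$$\mathbf b\in\mathcal W,\ \ \mathbf b\ge(1-\theta)\mathbf b^\circ\quad\Longrightarrow\quad\mathbf b\in K_t\ \text{ for all }t.\tag{3}$$

### C. Cells Fixed in Advance

Terminal rounds are cheap in a cell whose weights are all known to small relative error.

**Proposition 2:** A strategy depending only on $N,T,D$ has cumulative loss $O\big(N\log(1+\lambda)+DN\lambda\big)$.

*Proof:* For a vector $\mathbf k$ of nonnegative integers, let

$$\mathcal C_{\mathbf k}=\big\{\mathbf b\in\mathcal W:\ e^{k_iD}\le Nb_i/\theta\le e^{(k_i+1)D}\text{ for all }i\big\}.$$

Some such cell contains $\mathbf b^\circ$. By concavity of the logarithm, its index satisfies

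$$\sum_ik_i\le \frac ND\log\frac1\theta\le3N\lambda^2.$$

At most $(e(1+3\lambda^2))^N$ indices satisfy this bound. Run Algorithm 1 on each of their cells, splitting the capital equally. The splitting costs $O(N\log(1+\lambda))$.

Consider a cell $\mathcal C\ni\mathbf b^\circ$. By (3), every body contains $(1-\theta)\mathbf b^\circ+\theta\mathcal C$. Lemma 2(b) then allows only $O(N\lambda)$ phases. Every $\mathbf c\in\mathcal C$ satisfies $\mathbf c\ge e^{-D}\mathbf b^\circ$, so a terminal round costs at most $3D$. Lemma 2(a) bounds the remaining loss by $O(DN\lambda)$. ∎

### D. Cells Chosen During Trading

Proposition 2 pays $\log\lambda$ per asset to guess the order of magnitude of its weight. To remove the horizon from this cost, we postpone the guess until the asset causes a noticeable loss. At that moment, the portfolio being held supplies a reference scale.

For a terminal round $t$, put $\mathbf z=e^{2D}\mathbf x_t$. Every $\mathbf b\in K_t$ satisfies $\mathbf b^\top\mathbf z\ge1$. Define the *overshoot* of the held portfolio $\mathbf c$ as $v=\max\{0,1-\mathbf c^\top\mathbf z\}$, so that

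$$f_t(\mathbf c)\le2D-\log(1-v).\tag{4}$$

**Lemma 3:** In any sequence of consecutive phases on one cell, the overshoots that are at most $v_0$ sum to at most $N^{7N^2}\sqrt{v_0}$, for every $v_0\in(0,1]$.

The proof is in Appendix A. The bound is crude, but it does not depend on $T$ or on the size of the price relatives. It lets us ignore overshoots below

$$v_0=N^{-20N^2}.$$

Larger overshoots are handled by a second cutting-plane method. Set

$$\zeta=v_0/10,\qquad\epsilon=N^{-4},\qquad\eta=1/(4N),$$

$$J=\lceil1+N+7N\log(1/\zeta)\rceil,\qquad k_{\max}=\lceil1+2\epsilon^{-1}\log(4N^2/v_0)\rceil.$$

The algorithm maintains a set $S$ of *pinned* assets, scales $p_i>0$ for $i\in S$, and a compact convex set $A\subset\mathbb R^S$. With $t$ the latest completed round, write

$$\pi(\mathbf b)=(b_i/p_i)_{i\in S},\qquad G=\{\mathbf b\in K_t:\pi(\mathbf b)\in A\},\qquad Z=[-\zeta,\zeta]^S.$$

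Initially $S$ is empty and $A$ is the single point of $\mathbb R^\emptyset$.

> **Algorithm 2** Lazy centroid rule with pinning
>
> **Input:** an *advice list* that gives each asset $i$ either a blank or integers $(j_i,k_i)$, with $1\le j_i\le J$ and $|k_i|\le k_{\max}$.
>
> For *run* $j=1,\dots,J$:
> 1. Let $\mathbf a$ be the centroid of $A$, and let $\mathcal C=\{\mathbf b\in\mathcal W:\pi(\mathbf b)\in A\cap(\mathbf a+2Z)\}$.
> 2. Test whether every $\mathbf b\in G$ has some $\mathbf b'\in G$ with $\pi((1-\eta)\mathbf b'+\eta\mathbf b)\in\mathbf a+Z$. If not, replace $A$ by $A\cap(\pi(G)+Z)$ and end the run.
> 3. Play one phase of Algorithm 1 on $\mathcal C$, with portfolio $\mathbf c$ and terminal vector $\mathbf z$. If the overshoot is at most $v_0$, return to Step 2.
> 4. If $j_i=j$ for some $i\notin S$, *pin* the first such $i$: add it to $S$, set $p_i=c_i(1+\epsilon)^{k_i}$, and replace $A$ by $A\times[1-\epsilon,1+2\epsilon]$. End the run.
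> 5. Otherwise, put $\mathbf w=(p_iz_i)_{i\in S}$, replace $A$ by $A\cap\{\mathbf y:\mathbf w^\top\mathbf y\ge1-v_0/2\}$, and end the run.

There are only $N^{O(N)}$ advice lists, however large $T$ is.

**Proposition 3:** Split the capital equally among the copies of Algorithm 2 for all advice lists. The cumulative loss is $O(N\log N+DN\lambda+DN^7)$.

The proof is in Appendix B.

### E. Proof of the Upper Bound in Theorem 1

First let $D\in[1/\lambda,1]$. We obtain a strategy $\mathcal A_D$ whose loss is $O(\mathcal E(N,T,D))$ whenever $D^\star\le D$.

- If $\lambda\le N$, use Proposition 2.
- If $\lambda>N$ and $D>N^{-6}$, use Proposition 2 and the inequality $\log(1+\lambda)\le6\log N+D\lambda$.
- If $\lambda>N$ and $D\le N^{-6}$, use Proposition 3.

Now give capital $2^{-j-1}$ to $\mathcal A_{j/\lambda}$ for $j=1,\dots,\lfloor\lambda\rfloor$. Give the rest to the strategy of [2].

If $D^\star\le\lfloor\lambda\rfloor/\lambda$, take $j=\max\{1,\lceil D^\star\lambda\rceil\}$. Since $j\le1+D^\star\lambda$, the loss is $O(\mathcal E(N,T,D^\star))$. Otherwise $D^\star>1/2$, and (1) bounds the loss by

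$$D^\star+2N\lambda+\log2=D^\star+O(\mathcal E(N,T,D^\star)).$$

The bound is nondecreasing in $D^\star$, so Lemma 1 converts it into a drawdown bound. ∎

## IV. Lower Bounds

### A. A Benchmark That Never Loses

**Proposition 4:** For every strategy there is a market of length $T$ on which some CRP has gross return exactly one in every round, while the strategy loses $\Omega(\mathcal E(N,T,0))$.

The proof is in Appendix C. The adversary allocates the benchmark's weight in levels of geometrically decreasing size. At each level, the investor must either hold too little of the next winner or hold too much of the unallocated assets.

Multiplying the last vector of this market by $e^{-D}$ gives

$$V(N,T,D)\ge D+\Omega(\mathcal E(N,T,0)).\tag{5}$$

### B. A Benchmark With Positive Drawdown

Let $\rho=\max_{t,i}|\log x_{t,i}|$ denote the largest one-period move.

**Proposition 5:** There is a universal constant $\lambda_0$ with the following property. Let $D>0$ and $\phi\in(0,1]$, and suppose that $\lambda_\phi=\log(e\phi^2T/N)\ge\lambda_0$. Then every strategy loses at least

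$$D+\Omega\big(\min\{D,1\}N\lambda_\phi\big)$$

on some market of length $T$ with $D^\star\le D$. If $D\le1$ and $\phi\le1/N$, this market also has $\rho\le D$.

The proof is in Appendix D. Fair bets spread out the wealth of a population of CRPs. A market-wide loss then removes the gains of the luckiest ones. They survive with small drawdown, while the investor bears the loss on average.

*Proof of the lower bound in Theorem 1:* If $T<N$, $D=0$ or $\lambda<\lambda_0$, then (5) suffices. Otherwise take the larger of (5) and Proposition 5 with $\phi=1$. ∎

### C. The Competitive Ratio for Bounded Moves

For bounded moves, the optimal guarantee is multiplicative.

**Theorem 2:** For $T\ge N$, a strategy depending only on $N$ and $T$ satisfies

$$\mathrm{MDD}=O\big(N\lambda\max\{D^\star,\rho\}\big)$$

on every market of length at most $T$ with positive price relatives. Conversely, let $T\ge e^{\lambda_0}N^4$ and $0<D\le1$. Every strategy has $\mathrm{MDD}=\Omega(DN\log T)$ on some market with $\max\{D^\star,\rho\}\le D$.

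*Proof:* First suppose that a bound $D\ge\max\{D^\star,\rho\}$ is known. Run Algorithm 1 on $\mathcal W$, and let $\mathbf b^\star$ attain $D^\star$. Put $\vartheta=1/(4h)$. In each round, a point of $(1-\vartheta)\mathbf b^\star+\vartheta\mathcal W$ loses at most

$$-\log\big(1-\vartheta(1-e^{-2D})\big)\le D/h$$

more than $\mathbf b^\star$. This set therefore lies in every $K_t$, and there are $O(N\lambda)$ phases. Terminal rounds cost at most $D$, so Lemma 2 bounds the total loss by $O(DN\lambda)$.

In general, let $D$ be the current value of $\max\{D^\star,\rho\}$, rounded up to an integer power of two. Hold any portfolio while this value is zero, and start afresh whenever $D$ changes. A round that causes a change costs at most the new $D$. The resulting bounds sum geometrically, and Lemma 1 gives the first claim.

For the converse, apply Proposition 5 with $\phi=1/N$, and note that $T/N^3\ge T^{1/4}$. ∎

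## V. Connection With Strongly Adaptive Regret

### A. Horizon-Free Regret Against an Observed Fund

Drawdown measured in units of a benchmark is exactly the largest interval regret against it. This gives a regret bound that does not grow with time.

**Corollary 1:** One strategy, depending only on $N$, has $\mathrm{MDD}=O(N\log N)$ on every finite market with $D^\star=0$.

Suppose also that, after each round, the investor is told the gross return $y_t=\mathbf u^\top\mathbf x_t>0$ of an undisclosed CRP $\mathbf u$. Then the minimax value of

$$\max_{I\subseteq[1,T]}\sum_{t\in I}\big(f_t(\mathbf b_t)-f_t(\mathbf u)\big)$$

is $\Theta(\mathcal E(N,T,0))$, and one strategy keeps this quantity at $O(N\log N)$ for all $T$.

*Proof:* The set of all strategies is a product of simplices, and hence compact. For each finite market with $D^\star=0$, the strategies with $\mathrm{MDD}\le C_2N\log(1+N)$ form a closed subset. By Theorem 1 with $T$ large, any finitely many of these subsets intersect. Hence all of them do.

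For the second part, apply the upper bounds to the vectors $\mathbf x_t/y_t$, on which $\mathbf u$ never loses. Proposition 4 gives the lower bound, with $y_t=1$ throughout. ∎

### B. Combining Drawdown and Growth

Small regret does not deliver the bound of Theorem 1, and can conflict with it. Suppose a strategy has $\mathrm{MDD}\le E$ whenever $D^\star=0$. On the constant market $(1,2,\dots,2)$, it must always hold at least $e^{-E}$ in the first asset, since the next vector could be $\mathbf e_1$. Its regret there is at least $Te^{-E}/2$. A strategy with polylogarithmic regret on all markets therefore has drawdown $\Omega(\log T)$ on some market with $D^\star=0$.

An additive $\log T$ is also enough to reconcile the two goals. For $T\ge2$, combine any strongly adaptive strategy with that of Theorem 1 by Fixed Share [21], using switching rate $1/T$. Each component always has weight at least $1/T$, and $(1-1/T)^{T-1}\ge1/e$. On every interval, the combination thus loses at most $1+\log T$ more than either component.

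## VI. Conclusion and Future Directions

We have determined, up to universal constants, the smallest maximum drawdown that an online investor can guarantee relative to the best CRP. For $T\ge N$, the excess is the sum of two costs. One is the classical regret scaled by $\min\{D,1\}$. The other is at most doubly logarithmic in the horizon and never exceeds $O(N\log N)$.

The results concern worst-case orders, and we have neither optimized the constants nor run experiments. The strategy of Theorem 1 mixes exponentially many components, and attaining its bound in polynomial time remains open. The strategy of Theorem 2 needs only one sequence of centroids, so sampling methods [22] are a natural route to implementing it. The exact coefficient of $\log T$ for fixed $N$ and $D$, and the effect of transaction costs, are also open.

## Appendix

### A. Proof of Lemma 3

We first count the overshoots above a given level.

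**Lemma 4:** Let $0<v\le1$, and let $Q_1\supseteq\dots\supseteq Q_m$ be nonempty compact convex subsets of $\mathcal W$ with centroids $\mathbf c_j$. Suppose that vectors $\mathbf z_j\ge\mathbf 0$ satisfy $\mathbf z_j^\top\mathbf c_j\le1-v$ for all $j$, and $\mathbf z_j^\top\mathbf b\ge1$ on $Q_{j+1}$ for $j<m$. Then

$$m\le B^{N+1},\qquad B=5N^{N+1}\log(4N/v).$$

*Proof:* Let $u_j(i)=\max_{\mathbf b\in Q_j}b_i$, which is nonincreasing in $j$. By (2), $\mathbf z_j^\top\mathbf u_j\le N$. Put $\gamma=v/(4N)$.

Call coordinate $i$ *steady* on a block of indices $[r,s]$ if $u_s(i)\ge\gamma u_r(i)$. It is then steady on every sub-block. We show by induction on $k$ that a block with at most $k$ unsteady coordinates has at most $B^{k+1}$ indices. The case $k=N$ is the lemma.

Let $U$ be the set of unsteady coordinates of $[r,s]$. Put $j_1=r$. Let $j_{l+1}$ be the first index in $(j_l,s]$, if there is one, such that

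$$u_{j_{l+1}}(i)<\gamma u_{j_l}(i)\quad\text{for all }i\in U.$$

These indices divide the block into sub-blocks starting at $j_1,j_2,\dots$. If $U$ is empty, the sub-blocks are singletons. Otherwise, some member of $U$ is steady on each sub-block. In both cases each sub-block has at most $B^k$ indices. It remains to show that there are at most $B$ sub-blocks.

Let $P$ be the set of steady coordinates with $u_r(i)>0$. Define

$$\psi(\mathbf b)=\big(b_i/u_r(i)\big)_{i\in P},\qquad\mathbf w_l=\big(z_{j_l}(i)\,u_r(i)\big)_{i\in P},\qquad\mathbf a_l=\psi(\mathbf c_{j_l}).$$

Then $\mathbf w_l^\top\mathbf a_l\le1-v$, and steadiness gives $\|\mathbf w_l\|_1\le N/\gamma$.

For $\mathbf b\in Q_{j_{l+1}}$, the coordinates outside $P$ contribute at most $\gamma N=v/4$ to $\mathbf z_{j_l}^\top\mathbf b$. Hence $\mathbf w_l^\top\psi(\mathbf b)\ge1-v/4$. If $P$ is empty this is impossible, and there is only one sub-block.

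Otherwise, consider the nested sets

$$H_l=\psi(Q_{j_l})+[-\gamma^2,\gamma^2]^P.$$

We have $\mathbf w_l^\top\mathbf y\ge1-v/2$ for all $\mathbf y\in H_{l+1}$. The reflected copy $\mathbf a_l+(\mathbf a_l-H_{l+1})/N$ lies in $H_l$ by (2). It is disjoint from $H_{l+1}$, because $\mathbf w_l^\top\mathbf y<1-v$ on it. Therefore

$$\operatorname{vol}H_l\ge(1+N^{-N})\operatorname{vol}H_{l+1}.$$

All these volumes lie between $(2\gamma^2)^{|P|}$ and $2^{|P|}$. The number of sub-blocks is thus at most $1+2N^N\cdot N\log(1/\gamma^2)\le B$. ∎

The phases with overshoot at least $v$ satisfy the hypotheses of Lemma 4. Using $\log y\le2(N+1)y^{1/(2N+2)}$, their number is at most

$$\big(10(N+1)N^{N+1}\big)^{N+1}\sqrt{4N/v}.$$

Integrating over $v\in(0,v_0]$ bounds the sum in Lemma 3 by

$$4\sqrt N\,\big(10(N+1)N^{N+1}\big)^{N+1}\sqrt{v_0}\le N^{7N^2}\sqrt{v_0}.$$

The last step uses $10(N+1)\le N^5$, $4\sqrt N\le N^3$, and $(N+6)(N+1)+3\le7N^2$. ∎

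### B. Proof of Proposition 3

Splitting costs $O(N\log N)$. It suffices to find one good advice list, which we construct by following the algorithm on the given market. We maintain the invariant

$$\pi(\mathbf b^\circ)+Z\subseteq A\subseteq[1-\epsilon,1+2\epsilon]^S,\qquad p_i\le b_i^\circ\le(1+\epsilon)p_i\quad(i\in S).\tag{6}$$

Together with (3), this gives $\mathbf b^\circ\in G$.

*a) A failed test.* Suppose the test fails at $\mathbf b\in G$, and let $A^+$ be the new set. The update preserves (6), because $\mathbf b^\circ\in G$.

The convex set $(1-\eta)A^++\eta\pi(\mathbf b)$ lies in $A$. It misses $\mathbf a$, since otherwise $\mathbf b$ would pass the test. By (G) and $(1-\eta)^N\ge3/4$,

$$\operatorname{vol}A^+\le\tfrac43(1-1/e)\operatorname{vol}A\le0.85\operatorname{vol}A.$$

*b) A passed test.* Apply the test to $\mathbf b^\circ$. It yields $\tilde{\mathbf b}\in G$ with $\tilde{\mathbf b}\ge\eta\mathbf b^\circ$ and $\pi(\tilde{\mathbf b})\in\mathbf a+Z$. Since $A$ has sup-norm diameter at most one, the body $Q=K_t\cap\mathcal C$ satisfies

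$$(1-\zeta)\tilde{\mathbf b}+\zeta G\subseteq Q\subseteq G.\tag{7}$$

In particular $\tilde{\mathbf b}\in Q$. By (2), the centroid of $Q$ satisfies

$$\mathbf c\ge\mathbf b^\circ/(4N^2).\tag{8}$$

*c) A large overshoot caused by unpinned assets.* Suppose that $\mathbf c^\top\mathbf z<1-v_0$ and $\sum_{i\notin S}b_i^\circ z_i>v_0/4$. Choose $i\notin S$ with $b_i^\circ z_i>v_0/(4N)$. Since $c_iz_i<1$, this and (8) give

$$\frac{v_0}{4N}<\frac{b_i^\circ}{c_i}\le4N^2.$$

Let $j_i$ be the current run, and let $k_i=\lfloor\log(b_i^\circ/c_i)/\log(1+\epsilon)\rfloor$. Then $|k_i|\le k_{\max}$, and Step 4 preserves (6). By (8), $\mathbf c^\top\mathbf z\ge1/(4N^2)$. The round therefore costs at most $2D+\log(4N^2)$.

*d) Any other large overshoot.* Suppose that $\mathbf c^\top\mathbf z<1-v_0$ and $\sum_{i\notin S}b_i^\circ z_i\le v_0/4$. We assign no asset to this run, so Step 5 is executed. We have

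$$\mathbf w^\top\pi(\mathbf b^\circ)\ge1-v_0/4,\qquad\mathbf w^\top\pi(\mathbf c)<1-v_0.$$

All coordinates of $\pi(\mathbf c)$ are at least $1/2$, so $\|\mathbf w\|_1\le2$. It follows that

$$\mathbf w^\top\mathbf a<1-v_0+4\zeta=1-0.6v_0,$$

whereas $\mathbf w^\top\mathbf y\ge1-0.45v_0$ on $\pi(\mathbf b^\circ)+Z$. Thus Step 5 preserves (6) and removes $\mathbf a$. By (G), it multiplies the volume of $A$ by at most $0.85$.

Both $\pi(\mathbf c)$ and $\pi(\mathbf b^\circ)$ lie in $[1-\epsilon,1+2\epsilon]^S$. Hence

$$\mathbf c^\top\mathbf z\ge\mathbf w^\top\pi(\mathbf c)\ge1-v_0/4-6\epsilon\ge1-7\epsilon.$$

As $7\epsilon<1/2$, the round costs at most $2D+14\epsilon$.

*e) Number of runs.* The quantity $\log\big(\operatorname{vol}A/(2\zeta)^{|S|}\big)$ starts at zero, and stays nonnegative by (6). Each of the at most $N$ pins raises it by at most $\log(1/\zeta)$. Each update in a) or d) lowers it by at least $1/7$. Hence at most $J=O(N^3\log N)$ runs are started. Leaving all unpinned assets blank completes a valid advice list.

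*f) Number of phases.* The sets $G$ decrease throughout the execution, including at pins. Put $\theta'=\zeta\theta/(2N)$. Since $p_i\ge\theta/(2N)$, relations (3) and (6) show that $G$ always contains $(1-\theta')\mathbf b^\circ+\theta'\mathcal W$. In particular, $G$ and all the bodies have dimension $N-1$.

Consider a run with at least one phase. Let $G'$ and $G''$ be the values of $G$ at the start of its first and last phases. By (7) and Lemma 2(b), the run has at most

$$1+3N\log(1/\zeta)+3\log(\operatorname{vol}G'/\operatorname{vol}G'')$$

phases. Summing over runs telescopes the last term. The total number of phases is

$$m\le J+3JN\log(1/\zeta)+3N\log(1/\theta')=O(N\lambda+N^7).$$

*g) Total loss.* Nonterminal rounds and the terms $2D$ in (4) contribute $O(D(m+N))$. The remaining contributions are:

- at most $N\log(4N^2)$ from case c);
- at most $14\epsilon J=O(1)$ from case d);
- at most $2JN^{7N^2}\sqrt{v_0}=O(1)$ from small overshoots, by Lemma 3 applied to each run.

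Their sum is $O(N\log N+DN\lambda+DN^7)$. ∎

### C. Proof of Proposition 4

*a) One level.* Let $k=\min\{T,\lceil N/4\rceil\}$. In each of the first $k$ rounds, choose a previously unchosen asset $i$ of smallest weight in $\mathbf b_t$, and set $\mathbf x_t=k\mathbf e_i$. Then pad with $\mathbf 1$.

The uniform portfolio on the chosen assets always has gross return one. The strategy loses at least $\log((N-k+1)/k)$ in each of the $k$ rounds. Since

$$\frac{N-k+1}{k}\ge\max\Big\{\frac75,\frac{3N}{4k}\Big\},$$

its total loss is $\Omega(k\log(eN/k))$. This proves the claim when $T<N$, and when $T\ge N$ and $\min\{N,\lambda\}<32$.

*b) Many levels.* In the remaining case, put

$$L=\lfloor\min\{N,\lambda\}/4\rfloor\ge8,\qquad k=\lfloor N/(2L)\rfloor.$$

Then $N/4\le Lk\le N/2$. At level $l=1,\dots,L$, the adversary assigns benchmark weight $2^{-l}/k$ to each of $k$ assets, one at a time.

Let $F$ be the set of unassigned assets, and let $\mu$ be the unassigned weight. During level $l$ we have $|F|\ge N/2$ and $2^{-l}<\mu\le2^{1-l}$. Each round takes one of two forms.

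- If $\mathbf b_t$ puts more than $2\mu$ on $F$, then $\mu<1/2$. Set $x_{t,i}=0$ on $F$ and $x_{t,i}=1/(1-\mu)$ elsewhere. The strategy's gross return is below $(1-2\mu)/(1-\mu)\le1-\mu$, so it loses at least $2^{-L}$.
- Otherwise, some $i\in F$ has $b_{t,i}\le8\cdot2^{-l}/N$. Assign this asset its weight, and set $\mathbf x_t=k2^l\mathbf e_i$. The strategy loses at least $\log(N/(8k))\ge\log(L/4)$.

After all $Lk$ assignments, pad with $\mathbf 1$. At the end, put the leftover weight on an unassigned asset. The benchmark then has gross return exactly one in every round.

If all assignments occur, the loss is at least $(N/4)\log(L/4)$. If they do not, at least $T/2$ rounds have the first form. The loss is then at least $T2^{-L-1}\ge NL$, because $T\ge Ne^{4L-1}$. Both bounds are $\Omega(N\log(1+\min\{N,\lambda\}))$. ∎

### D. Proof of Proposition 5

Put $\kappa=10^{-4}$. Choose universal constants $\beta,c_0>0$ such that

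$$6\sqrt\beta\le\kappa/4,\qquad46c_0/\sqrt\beta+2c_0\le\kappa/4.$$

Set $\delta=\min\{D,1\}$, $\sigma=c_0\delta$, $\alpha=\phi\sigma$ and $n=\lfloor N/2\rfloor$.

For $\boldsymbol\xi\in\Omega_0=[-\frac12,\frac12]^n$, define a portfolio by

$$b_{2j-1}(\boldsymbol\xi)=\frac{1+\xi_j}{2n},\qquad b_{2j}(\boldsymbol\xi)=\frac{1-\xi_j}{2n},$$

with zero weight on any remaining asset. We build a random market in stages, maintaining a compact set $\Omega\subseteq\Omega_0$ of survivors with positive volume. Initially $\Omega=\Omega_0$. In a)–d), probabilities are conditional on the earlier stages.

*a) A well-spread population.* Choose an axis-parallel cube $\mathcal B\subseteq\Omega_0$ that maximizes

$$\operatorname{vol}(\Omega\cap\mathcal B)\big/\sqrt{\operatorname{vol}\mathcal B}.$$

A maximizer exists because this ratio is continuous and tends to zero with the side length. Let $\Phi(\Omega)$ be the maximum and $\ell$ the side of $\mathcal B$. Let $\mu$ be the uniform distribution on $\Omega\cap\mathcal B$.

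By maximality, every axis-parallel cube of side $\ell/256$ has $\mu$-mass at most $16^{-n}$. An $\ell_1$-ball of radius $n\ell/256$ is covered by $2^n\binom{2n}{n}\le8^n$ such cubes. Hence independent samples $\boldsymbol\xi,\boldsymbol\xi'$ from $\mu$ satisfy

$$\Pr\big(\|\boldsymbol\xi-\boldsymbol\xi'\|_1>n\ell/256\big)\ge1/2.\tag{9}$$

*b) Fair bets.* Let $\mathbf q$ be the portfolio at the center of $\mathcal B$. In each betting round, draw $i\sim\mathbf q$ independently and set

$$\mathbf x_t=(1-\alpha)\mathbf 1+\alpha\mathbf e_i/q_i.$$

Every portfolio has expected gross return at most one. By Jensen's inequality, the strategy's conditional expected loss is nonnegative.

The gross return of $\mathbf b(\boldsymbol\xi)$ is $1+Y_t(\boldsymbol\xi)$, where $Y_t(\boldsymbol\xi)=\alpha(b_i(\boldsymbol\xi)/q_i-1)$. For fixed $\boldsymbol\xi,\boldsymbol\xi'\in\mathcal B$,

$$\mathbb EY_t(\boldsymbol\xi)=0,\qquad|Y_t(\boldsymbol\xi)|\le\alpha\ell,\qquad\mathbb E|Y_t(\boldsymbol\xi)-Y_t(\boldsymbol\xi')|=\frac{\alpha}{n}\|\boldsymbol\xi-\boldsymbol\xi'\|_1.$$

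Index rounds from the start of the stage, and let $X_t=Y_1+\dots+Y_t$. Put $M=\lceil(\phi\ell)^{-2}\rceil$, so that $\sigma^2\le M(\alpha\ell)^2\le2\sigma^2$.

For independent, identically distributed, centered variables $U_t$, symmetrization and Khintchine's inequality give

$$\mathbb E\Big|\sum_{t\le M}U_t\Big|\ge\frac1{2\sqrt3}\,\mathbb E\Big(\sum_{t\le M}U_t^2\Big)^{1/2}\ge\frac{\sqrt M}{2\sqrt3}\,\mathbb E|U_1|.$$

Apply this to $Y_t(\boldsymbol\xi)-Y_t(\boldsymbol\xi')$ and use (9). Averaging over both the draws and the two samples,

$$\mathbb E\max\{X_M(\boldsymbol\xi),X_M(\boldsymbol\xi')\}=\tfrac12\mathbb E|X_M(\boldsymbol\xi)-X_M(\boldsymbol\xi')|\ge\kappa\sigma.\tag{10}$$

*c) Stopping and settlement.* Stop betting at the first time $\tau$ at which

$$\mu\Big\{\max_{t\le\tau}|X_t|>\delta/8\Big\}>\beta/2,$$

or at $\tau=M$ if this has not happened by then. Kolmogorov's and Markov's inequalities give $\Pr(\tau<M)\le256c_0^2/\beta$. The martingale property then gives

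$$\mathbb EX_\tau^2\le2\sigma^2,\qquad\mathbb E|X_M-X_\tau|\le\sqrt{2\sigma^2\Pr(\tau<M)}\le23c_0\sigma/\sqrt\beta.\tag{11}$$

Choose $\nu$ with $\mu\{X_\tau\ge\nu\}\ge\beta\ge\mu\{X_\tau>\nu\}$. End the stage with one *settlement* round,

$$\mathbf x=e^{-(\nu-2\sigma^2)}\mathbf 1.$$

We bound $\mathbb E\nu$ from below. Write $\nu_-=\max\{-\nu,0\}$. Since $\mu\{X_\tau\le\nu\}\ge1/2$, we have $\nu_-\le2\int|X_\tau|\,d\mu$. By Cauchy–Schwarz and (11),

$$\mathbb E(X_\tau-\nu)_+\le\mathbb E\big[(|X_\tau|+\nu_-)\mathbb 1\{X_\tau>\nu\}\big]\le\sqrt{2\beta}\,\sigma+2\sqrt2\,\beta\sigma\le3\sqrt\beta\,\sigma.$$

Combine this with (10), (11) and the inequality $\max\{y,y'\}\le\nu+(y-\nu)_++(y'-\nu)_+$. We obtain

$$\mathbb E\nu-2\sigma^2\ge\sigma\big(\kappa-46c_0/\sqrt\beta-6\sqrt\beta-2c_0\big)\ge\kappa\sigma/2.$$

The strategy's expected loss in the stage is therefore at least $\kappa\sigma/2$.

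*d) Survivors.* Replace $\Omega$ by

$$\Omega'=\Big\{\boldsymbol\xi\in\Omega\cap\mathcal B:\ \max_{t<\tau}|X_t(\boldsymbol\xi)|\le\delta/8,\ \ X_\tau(\boldsymbol\xi)\ge\nu\Big\}.$$

Then $\mu(\Omega')\ge\beta/2$, so $\Phi(\Omega')\ge(\beta/2)\Phi(\Omega)$.

Since $\alpha\le\delta/56$, every survivor has $|X_t|\le\delta/7$ for all $t\le\tau$. The inequality $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ bounds its loss on betting rounds $(r,t]$ by $X_r-X_t+2\sigma^2$. Its loss from after round $r$ through the settlement is at most $X_r-X_\tau+\nu\le X_r$.

A survivor thus has nonpositive loss over the whole stage, and loss at most $\delta/2$ on any part of it. A point that survives all stages therefore has drawdown at most $\delta$.

*e) Number of stages.* Play

$$s=\Big\lfloor\frac{n\lambda_\phi}{8\log(2/\beta)}\Big\rfloor$$

stages. Initially $\Phi=1$, and always $\Phi\le\ell^{n/2}$. Hence $\ell^{-2}\le(2/\beta)^{4s/n}\le e^{\lambda_\phi/2}$ throughout. Each stage has at most $3(\phi\ell)^{-2}$ rounds.

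Append the vector $e^{-(D-\delta)}\mathbf 1$. For large enough $\lambda_0$, the total length is at most

$$1+3s\phi^{-2}e^{\lambda_\phi/2}\le\phi^{-2}N\lambda_\phi e^{\lambda_\phi/2}\le T.$$

Pad to length $T$. Every realization has $D^\star\le D$. On some realization, the strategy loses at least $D-\delta+s\kappa c_0\delta/2$. For large enough $\lambda_0$, this is $D+\Omega(\delta N\lambda_\phi)$.

*f) Size of the moves.* Suppose that $D\le1$ and $\phi\le1/N$. Since $q_i\ge1/(4n)$ for every asset that can be drawn, the entries of a betting vector lie in $[1-\sigma,1+2\sigma]$. Each of the sets $\{X_\tau\ge\nu\}$ and $\{X_\tau\le\nu\}$ has mass above $\beta/2$, so each contains a point with $|X_\tau|\le\delta/7$. Hence $|\nu|\le\delta/7$. The appended vector is $\mathbf 1$, and so $\rho\le D$. ∎
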